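# Signed accumulation tests and the optimal power of ordered hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

When prior information ranks a list of hypotheses, an accumulation test rejects an initial segment of the list while controlling the false discovery rate (FDR). Existing tests have no power when the signals are weak, even if the ranking is perfect. In this paper, we determine how much power is possible for independent Gaussian statistics. We allow the accumulation function to take negative values and choose it after seeing the data. The resulting test controls the FDR in finite samples. For every distribution of effect sizes, it attains the power bound for all FDR-controlling cutoff rules, up to logarithmic factors in the number $m$ of signals. For weak signals we compute the optimal power exactly, over all FDR-controlling procedures. If the effects have order $m^{-\beta}$, it is a step function of $\beta$, with possible jumps at $1/4,1/8,1/12,\dots$ and heights determined by the Christoffel function of the effect distribution. If the effects are only known to exceed $a/\sqrt{\log m}$, the worst-case optimum is determined by the constant $\operatorname{sech}^2(a/2)$. In the first regime, and in the worst case of the second, every method that is valid for arbitrary non-null distributions has zero power. The step function is unchanged for t-statistics with unknown variances.

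## 1 Introduction

Large multiple testing problems often come with a ranking, for instance from an earlier experiment. If the ranking is good, the new data need not identify the signals one at a time. They only need to certify that the top of the list contains few nulls, and evidence for this can be pooled across hypotheses. This raises two questions: how weak can the signals be, and what is the best way to pool them?

Li and Barber [15] pool the p-values through an accumulation function $\mathsf h\ge0$ with integral one. They show that the limiting power depends on $\mathsf h$ only through its mean $\nu$ at a non-null p-value, and they leave open the problem of making $\nu$ as small as possible. Lei and Fithian [13] observe that $\nu$ is at least the infimum of the non-null p-value density, and that the power is zero once $\nu$ exceeds the FDR level. For two-sided z-tests at level $0.1$, effects smaller than $2.14$ standard errors are therefore out of reach, whatever the ranking and however long the list.

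We show that this barrier comes from the requirement $\mathsf h\geq 0$, and we find the true barrier. With a perfect ranking of $m$ signals, a single test with FDR at most $0.1$ discovers almost all of them at effect sizes down to $m^{-1/4+o(1)}$ if the effects are equal. The exponent becomes $1/8$ if the effects have random signs, and $1/12$ if they are spread uniformly between zero and their maximum. No procedure can improve any of these exponents.

**Outline** Section 2 sets up the problem, defines the test, and discusses related work. Section 3 states the results on FDR control and power, and Section 4 proves them, with two arguments deferred to the appendix. Section 5 treats t-statistics. Section 6 discusses what remains open.

## 2 Problem and method

We observe independent $Z_i\sim N(\mu_i,1)$ for $i=1,\dots,n$, and test $H_i:\mu_i=0$. The order of the list is fixed before the data are seen. Fix $\alpha\in(0,1)$. A procedure returns a possibly randomized rejection set $\mathcal R$, and is *valid* if

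$$\mathbb E\left[\frac{\#\{i\in\mathcal R:\mu_i=0\}}{|\mathcal R|\vee1}\right]\le\alpha\quad\text{for every }(\mu_1,\dots,\mu_n)\in\mathbb R^n .$$

It is a *cutoff rule* if $\mathcal R$ always has the form $\{1,\dots,\widehat k\}$. We write $V(k)=\#\{i\le k:\mu_i=0\}$ and $\mathsf{FDP}(k)=V(k)/k$.

**Existing methods** ForwardStop [9], SeqStep [3] and HingeExp [15] estimate $V(k)$ by $\sum_{i\le k}\mathsf h(p_i)$. Each null contributes one on average, and each non-null contributes a nonnegative amount. For z-statistics, it is enough that a non-null contributes a nonnegative amount *on average*, whatever its mean. We use an exponential form of this condition.

**Definition 1** (Signed accumulation function). A function $\mathsf h:\mathbb R\to(-\infty,\infty]$ is a signed accumulation function with scale $C>0$ if

$$\mathbb E_\mu\exp\left\{\frac{\mathbb 1\{\mu=0\}-\mathsf h(Z)}{C}\right\}\le1\quad\text{for all }\mu\in\mathbb R. \tag{1}$$

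For example, for $a\ne0$ and $\gamma>0$, take

$$\mathsf h(z)=\frac{1+\gamma}{a^2}\left[(z-a)^2-\frac{\log(1+\gamma)}{\gamma}\right],\qquad C=\frac{2(1+\gamma)}{\gamma a^2}. \tag{2}$$

A Gaussian integral gives $\mathbb E_\mu e^{-\mathsf h(Z)/C}=e^{-(1-\mu/a)^2/C}$, so (1) holds. The mean of $\mathsf h$ at $\mu=a$ tends to zero with $\gamma$, however small $a$ is.

**Choosing the function from the data** Li and Barber [15, Section 3.2.2] suggest choosing $\mathsf h$ after looking at the unordered data. This needs a correction, since $\mathsf h$ could be chosen to vanish at every observation. We let $\mathsf h$ depend on a histogram and pay for the choice with an offset.

**Definition 2** (Adaptive accumulation test). Let $\ell=\lceil\log(n+1)\rceil$. Divide $[-\ell^4,\ell^4)$ into bins of length $\ell^{-4}$ and add the two remaining half-lines, giving $M=2\ell^8+2$ bins. Set

$$\delta=\frac{\alpha}{n+1},\qquad \Lambda=M\log(n+1)+\log\frac1\delta,\qquad C_k=\frac{k}{\ell\Lambda}.$$

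Let $\mathcal A_k$ be the set of signed accumulation functions with scale $C_k$ that are constant on each bin. Define

$$\widehat{\mathsf{FDP}}(k)=\min_{\mathsf h\in\mathcal A_k}\frac{C_k\Lambda+\sum_{i\le k}\mathsf h(Z_i)}{k},\qquad \widehat k=\max\{k:\widehat{\mathsf{FDP}}(k)\le\alpha-\delta\}, \tag{3}$$

with $\widehat k=0$ if no $k$ qualifies. Reject $H_1,\dots,H_{\widehat k}$.

The minimization is a convex problem in $M$ variables. The minimum is attained, because the feasible vectors of values of $e^{-\mathsf h/C_k}$ form a compact set. The only inputs besides the data are $n$ and $\alpha$.

**Preview of theoretical results** The test is valid (Theorem 1). Its power is governed by the largest fraction of the signals that could be nulls without visibly changing the distribution of the data, and the same quantity limits every valid rule (Theorems 2 and 3). Theorems 4 and 5 evaluate this quantity for weak signals.

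### 2.1 Related work

Lei and Fithian [13] compare the power of accumulation tests and selective rules, and we use their model for the ranking. Later methods that exploit an ordering include AdaPT [14] and the local FDR procedure of Cao et al. [6]. Ramdas [17] studies improvements of bounded accumulation tests through closure. Without a ranking, the boundary for discovering $m\ll n$ signals is at effect size $\sqrt{2\log(n/m)}$ [1].

Signed kernels are well established for estimating the proportion of zero means. Jin [10] introduced Fourier kernels for this purpose. Carpentier and Verzelen [7] found minimax rates for testing the sparsity, including the scale $1/\sqrt{\log m}$ up to constants. Closest to our work, Brennan et al. [5] bound the proportion of non-nulls by optimizing over a Kolmogorov–Smirnov ball. For a two-point mixture with effect $a$, they show that the sample size needed has order $a^{-4}$. This corresponds to the first step of Theorem 4 in the case of equal effects. To our knowledge, the full step function, the sharp constant, and the resulting optimal power under FDR control are new.

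Several of our tools are borrowed. Exponential supermartingales were applied to accumulation tests by Katsevich and Ramdas [12]. The duality between linear estimators and two-point lower bounds is developed in [11, 16], and our Lemma 1 is a variant of the reverse information projection in [8]. The Christoffel function is the classical bound on an atom given finitely many moments [2], and moment matching for Gaussian mixtures is standard [7, 18]. The function used in Theorem 5 is the classical band-limited analogue of a Chebyshev polynomial.

## 3 Theoretical results

### 3.1 False discovery rate control

**Theorem 1.** *For every $(\mu_1,\dots,\mu_n)$, with probability at least $1-\delta$ we have $\mathsf{FDP}(k)\le\widehat{\mathsf{FDP}}(k)$ for all $k\le n$. Consequently the adaptive accumulation test is valid.*

*Both conclusions also hold for any fixed signed accumulation function with scale $C$ and any $\delta\in(0,\alpha)$, if the estimate in (3) is replaced by $\{C\log(1/\delta)+\sum_{i\le k}\mathsf h(Z_i)\}/k$.*

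For a sense of scale, suppose that the list begins with a run of effects equal to $0.5$, and let $\alpha=0.1$. Use (2) with $a=0.5$, $\gamma=0.02$ and $\delta=0.01$. The expected estimate falls below its threshold once the run has length about $38{,}000$. SeqStep+ [3] on one-sided p-values, with its best parameter, needs a run longer than $10^7$.

### 3.2 Power

Let $\phi$ be the standard normal density. For a finite measure $G$, write $f_G(z)=\int\phi(z-\mu)\,dG(\mu)$. Let $D(f,g)=\int(\sqrt f-\sqrt g)^2$ be the squared Hellinger distance. For a probability distribution $G$, define the *plausible null fraction*

$$\mathsf N(G,r)=\sup\big\{Q(\{0\}):\ Q\text{ a probability distribution on }\mathbb R,\ D(f_G,f_Q)\le r\big\}.$$

Our first result places no restriction on the sizes or positions of the effects.

**Theorem 2.** *Let $\mu_1,\dots,\mu_n$ be independent, possibly deterministic, and let $\overline G_k$ be the average of the laws of $\mu_1,\dots,\mu_k$. There are constants $K,n_0$, depending only on $\alpha$, such that for $n\ge n_0$ and each $k$ with $\ell^{15}\le k\le n$,*

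$$\mathbb P\left\{\widehat{\mathsf{FDP}}(k)\le\mathsf N\big(\overline G_k,K\ell^{13}/k\big)+K/\ell\right\}\ge1-1/\ell .$$

#### 3.2.1 Optimal power in an asymptotic setting

Let $m=m_n\le n$ satisfy $\log m/\log\log n\to\infty$. Fix a nonincreasing $\pi:[0,1]\to[0,1]$ with positive integral, and let $G_n$ be any distributions with $G_n(\{0\})=0$. Independently over $i$, draw

$$\mu_i\sim(1-\pi_i)\delta_0+\pi_iG_n,\qquad \pi_i=\begin{cases}\pi(i/m),&i\le m,\\0,&i>m.\end{cases} \tag{4}$$

The number of signals thus has order $m$, which may be much smaller than $n$.

Let $\mathsf{Power}$ be the fraction of non-nulls that are rejected. The *asymptotic power* of a sequence of procedures is

$$\sup\{x\in[0,1]:\mathbb P\{\mathsf{Power}\ge x\}\to1\}.$$

This equals the limit in probability used in [13, 15] whenever that limit exists. It gives no credit to the valid rule that rejects everything with probability $\alpha$.

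Let $\Pi(t)=\int_0^{t\wedge1}\pi(s)\,ds$, which is concave. For $\nu\in[0,1]$, set

$$T(\nu)=\max\{t\in[0,1]:(1-\nu)\Pi(t)\ge(1-\alpha)t\},\qquad\mathcal P(\nu)=\frac{\Pi(T(\nu))}{\Pi(1)}.$$

This is the power formula of [15, Theorem 3] for an accumulation function with non-null mean $\nu$. The function $\mathcal P$ is nonincreasing and left-continuous. It is continuous except possibly at the one point where $(1-\nu)\pi(0+)=1-\alpha$. For a perfect ranking, $\pi\equiv1$ and $\mathcal P(\nu)=\mathbb 1\{\nu\le\alpha\}$.

**Theorem 3.** *Assume (4), and let $\nu\in[0,1]$.*

*(a) If $\limsup\mathsf N(G_n,\ell^{14}/m)\le\nu$ and $\mathcal P$ is continuous at $\nu$, then the adaptive accumulation test has asymptotic power at least $\mathcal P(\nu)$.*

*(b) If $\liminf\mathsf N(G_n,r_n)\ge\nu$ for some $r_n=o(1/m)$, then every valid cutoff rule has asymptotic power at most $\mathcal P(\nu)$. If also $G_n\to\delta_0$ weakly, this bound holds for every valid procedure.*

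The competitors in (b) may be designed with full knowledge of $m$, $\pi$ and $G_n$.

*Remark* 1. The two radii differ by a logarithmic factor, which matters for few values of $m$. Since $\mathsf N(G,\cdot)$ is monotone with values in $[0,1]$, every $G$ satisfies

$$\frac1{\log n}\int_1^n\left[\mathsf N\Big(G,\frac{\ell^{14}}m\Big)-\mathsf N\Big(G,\frac1{\ell m}\Big)\right]\frac{dm}m\le\frac{15\log\ell}{\log n}\to0 .$$

#### 3.2.2 Polynomially weak signals

For a random variable $X$ and an integer $d\ge0$, the Christoffel function at zero is

$$\lambda_d=\min\{\mathbb E[P(X)^2]:\ P\text{ a real polynomial},\ \deg P\le d,\ P(0)=1\}.$$

For example, $\lambda_0=1$ and $\lambda_1=\operatorname{Var}(X)/\mathbb E[X^2]$.

**Theorem 4.** *Let $\mathbb P\{X=0\}=0$ and $\mathbb E[X^{4d+4}]<\infty$. Let $G_n$ be the law of $m^{-\beta}X$, where $\beta>0$, and let $r_n=m^{-1+o(1)}$. Then*

$$\limsup\mathsf N(G_n,r_n)\le\lambda_d\ \text{ if }4d\beta<1,\qquad\liminf\mathsf N(G_n,r_n)\ge\lambda_d\ \text{ if }4(d+1)\beta>1 .$$

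*Consequently, if $4d\beta<1<4(d+1)\beta$ and $\mathcal P$ is continuous at $\lambda_d$, the largest asymptotic power of any valid procedure is exactly $\mathcal P(\lambda_d)$, and the adaptive accumulation test attains it.*

For a perfect ranking, the optimal power passes from one to zero at the following effect sizes. The exponent can depend on the FDR level.

| Law of $X$ | Christoffel function | $\alpha=0.1$ | $\alpha=0.05$ |
|---|---|---|---|
| Constant | $\lambda_1=0$ | $m^{-1/4}$ | $m^{-1/4}$ |
| Uniform on $\{-1,1\}$ | $\lambda_1=1,\ \lambda_2=0$ | $m^{-1/8}$ | $m^{-1/8}$ |
| Uniform on $(0,1)$ | $\lambda_d=(d+1)^{-2}$ | $m^{-1/12}$ | $m^{-1/16}$ |

#### 3.2.3 Signals of arbitrary shape

We next assume only a lower bound on the effect sizes.

**Theorem 5.** *Let $a>0$, $\epsilon=a/\sqrt{\log m}$ and $r_n=m^{-1+o(1)}$.*

*(a) If $G_n\{|\mu|<\epsilon\}\to0$, then $\limsup\mathsf N(G_n,r_n)\le\operatorname{sech}^2(a/2)$.*

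*(b) For each $c>a$ there are symmetric distributions $G_n$ on $\{|\mu|\ge\epsilon\}$, converging weakly to $\delta_0$, with $\liminf\mathsf N(G_n,r_n)\ge\operatorname{sech}^2(c/2)$.*

*Consequently, if $\mathcal P$ is continuous at $\operatorname{sech}^2(a/2)$, the largest asymptotic power that a valid procedure can guarantee over all sequences $G_n$ supported on $\{|\mu|\ge\epsilon\}$ is exactly $\mathcal P(\operatorname{sech}^2(a/2))$. The adaptive accumulation test attains it.*

For a perfect ranking, the sharp worst-case threshold is therefore

$$|\mu|=\frac{2\operatorname{arccosh}(\alpha^{-1/2})}{\sqrt{\log m}} .$$

If $G_n=G$ is fixed, part (a) applies with every $a$. Provided $\mathcal P$ is continuous at zero, the test then has power $\mathcal P(0)$, the power of an oracle that chooses the cutoff knowing which hypotheses are null.

**Comparison to existing results** Call a procedure *model-free* if it controls the FDR whenever the $Z_i$ are independent, the nulls are $N(0,1)$, and the non-nulls have arbitrary densities. Examples are the Benjamini–Hochberg procedure [4], ForwardStop, SeqStep+, Adaptive SeqStep [13] and AdaPT.

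**Proposition 1.** *In the settings of Theorem 4 and Theorem 5(b), every model-free procedure has asymptotic power zero. If $G_n=G$ is fixed and symmetric, every model-free cutoff rule has asymptotic power at most $\mathcal P(\int e^{-\mu^2/2}dG)$.*

## 4 Proofs

The letters $K$ and $\kappa$ denote positive constants that do not depend on $n$ and may change between occurrences. We also apply $D$ to probability vectors. Recall that $\sqrt D$ is a metric and that

$$\frac12\int\frac{(f-g)^2}{f+g}\le D(f,g)\le\int\frac{(f-g)^2}{f+g}\le\|f-g\|_1 . \tag{5}$$

For probability distributions, $\|f-g\|_1\le2\sqrt{D(f,g)}$ and $D(f,g)\le\mathrm{KL}(f\|g)$, and $D$ is subadditive over products.

### 4.1 Proof of Theorem 1 (finite-sample FDR control)

For a fixed $\mathsf h$ with scale $C$, condition (1) makes $\exp\{(V(k)-\sum_{i\le k}\mathsf h(Z_i))/C\}$ a nonnegative supermartingale starting at one. By Ville's inequality,

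$$\mathbb P\Big\{V(k)>Cx+\sum_{i\le k}\mathsf h(Z_i)\text{ for some }k\Big\}\le e^{-x}. \tag{6}$$

Taking $x=\log(1/\delta)$ gives the simultaneous bound for a fixed function.

The minimization in (3) depends only on the vector of bin counts of $Z_1,\dots,Z_k$, which also determines $k$. There are at most $(n+1)^M$ such vectors. Fix one minimizer for each, and apply (6) to each of these deterministic functions with $x=\Lambda$. The total failure probability is at most $(n+1)^Me^{-\Lambda}=\delta$.

In both cases $\mathsf{FDP}(\widehat k)\le\alpha-\delta$ outside an event of probability at most $\delta$, so the FDR is at most $\alpha$. □

### 4.2 Proof of Theorem 2 (accuracy of the estimate)

Let $p_j(\mu)$ be the probability of bin $j$ when the mean is $\mu$. It extends continuously to $\mu\in[-\infty,\infty]$. For a distribution $Q$ on this compact interval, let $p(Q)$ have entries $p_j(Q)=\int p_j\,dQ$. The first lemma shows that a large estimate always comes with a mixture that fits the histogram and has many nulls.

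**Lemma 1.** *Let $n\ge2$ and fix $k$. With probability at least $1-1/\ell$, there is a distribution $Q$ on $[-\infty,\infty]$ such that*

$$\widehat{\mathsf{FDP}}(k)\le Q(\{0\})+1/\ell\quad\text{and}\quad D\big(p(Q),p(\overline G_k)\big)\le4/C_k .$$

*Proof.* Write $C=C_k$ and $s=1-e^{-1/C}$, and let $\widehat p$ be the bin frequencies of $Z_1,\dots,Z_k$. The functional

$$Q\mapsto\sum_{j:\widehat p_j>0}\widehat p_j\log p_j(Q)-\log\big(1-sQ(\{0\})\big)$$

is weakly upper semicontinuous on a compact set, and is finite at $\delta_0$. Let $Q$ be a maximizer and put $q_0=Q(\{0\})$. The derivative at $t=0$ along $(1-t)Q+t\delta_\mu$ is nonpositive, which rearranges to

$$\sum_{j:\widehat p_j>0}\widehat p_j\frac{p_j(\mu)}{p_j(Q)}\le\frac{1-s\mathbb 1\{\mu=0\}}{1-sq_0}\quad\text{for all }\mu .$$

Define $\mathsf h$ on bin $j$ by $e^{-\mathsf h_j/C}=(1-sq_0)\widehat p_j/p_j(Q)$, with $\mathsf h_j=\infty$ if $\widehat p_j=0$. The last display says that $\mathsf h\in\mathcal A_k$. Since $C\Lambda/k=1/\ell$,

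$$\widehat{\mathsf{FDP}}(k)-\frac1\ell\le-C\log(1-sq_0)-C\,\mathrm{KL}(\widehat p\,\|\,p(Q))\le q_0-C\,D(\widehat p,p(Q)).$$

The second step uses that $x\mapsto-C\log(1-sx)$ is convex and equals $x$ at $0$ and $1$.

Next, $\mathbb E\,D(\widehat p,p(\overline G_k))\le\sum_j\operatorname{Var}(\widehat p_j)/p_j(\overline G_k)\le M/k$. Hence $D(\widehat p,p(\overline G_k))\le1/C$ except with probability at most $MC/k\le1/\ell$. On this event, if $D(\widehat p,p(Q))\le1/C$, the triangle inequality completes the proof. Otherwise $\widehat{\mathsf{FDP}}(k)\le1/\ell$, and $\overline G_k$ can serve as $Q$. □

The second lemma, proved in Appendix A.1, shows that binning loses only a logarithmic factor. It needs no tail condition.

**Lemma 2.** *There are absolute constants $K,n_0$ such that the following holds for $n\ge n_0$. Let $G$ be a distribution on $\mathbb R$, let $Q$ be a distribution on $[-\infty,\infty]$, and put $\eta^2=K\ell^3D(p(G),p(Q))+1/n$. Then $Q(\{0\})\le\mathsf N(G,4\eta^2)+2\eta$.*

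Apply Lemma 2 to $\overline G_k$ and the distribution $Q$ from Lemma 1. Since $\Lambda\le K\ell^9$, we have $\eta^2\le K\ell^{13}/k$, and so $\eta\le K/\ell$ when $k\ge\ell^{15}$. This proves Theorem 2. □

### 4.3 Proof of Theorem 3 (optimal power)

*Proof of part (a).* Since $\mathcal P(1)=0$, assume $\nu<1$. Fix $\nu<\nu_1<\nu_2<1$. By continuity, it suffices to show that the asymptotic power is at least $\mathcal P(\nu_2)$. We may assume that $t=T(\nu_2)>0$. For $k=\lfloor tm\rfloor$ we have $\overline G_k=(1-\bar\pi)\delta_0+\bar\pi G_n$, where $\bar\pi\to\Pi(t)/t>0$.

Let $r=K\ell^{13}/k$ be the radius in Theorem 2. We claim that $\mathsf N(\overline G_k,r)\le1-\bar\pi+\bar\pi\nu_1$ for large $n$. Otherwise, some $Q=(1-\bar\pi)\delta_0+\bar\pi Q_1$ has $Q_1(\{0\})>\nu_1$ and $D(f_{\overline G_k},f_Q)\le r$. Then $\phi\le f_{Q_1}/\nu_1$, so

$$f_{\overline G_k}+f_Q\le\frac2{\nu_1}(f_{G_n}+f_{Q_1}),\qquad f_{\overline G_k}-f_Q=\bar\pi(f_{G_n}-f_{Q_1}).$$

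By (5), $D(f_{G_n},f_{Q_1})\le4r/(\nu_1\bar\pi^2)\le\ell^{14}/m$ for large $n$. This contradicts the hypothesis and proves the claim.

Theorem 2 now gives

$$\widehat{\mathsf{FDP}}(k)\le1-(1-\nu_1)\Pi(t)/t+o_P(1). \tag{7}$$

The constant on the right is strictly less than $\alpha$, because $(1-\nu_2)\Pi(t)/t\ge1-\alpha$. Thus $\widehat k\ge k$ with probability tending to one. The fraction of all non-nulls that lie among the first $k$ hypotheses tends to $\Pi(t)/\Pi(1)=\mathcal P(\nu_2)$ in probability. □

Part (b) and Proposition 1 both follow from the next lemma.

**Lemma 3.** *Let $g_n\ge\nu_n\phi$ be probability densities with $D(f_{G_n},g_n)=o(1/m)$ and $\liminf\nu_n\ge\nu$. Consider a second model in which, independently over $i$, $H_i$ is non-null with probability $(1-\nu_n)\pi_i$. Its null statistics have density $\phi$, and its non-null statistics have density proportional to $g_n-\nu_n\phi$.*

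*Suppose that a procedure has FDR at most $\alpha$ in the second model, and that either it is a cutoff rule or $G_n\to\delta_0$ weakly. Then its asymptotic power under (4) is at most $\mathcal P(\nu)$.*

*Proof.* In the second model $Z_i$ has density $(1-\pi_i)\phi+\pi_ig_n$. By convexity and subadditivity of $D$, the two laws of the data are at distance $D\le mD(f_{G_n},g_n)\to0$.

Let $B_i$ indicate that $H_i$ is non-null. We claim that in both models

$$\sum_{i\in\mathcal R}(B_i-\mathbb EB_i)=o_P(m). \tag{8}$$

Only indices $i\le m$ contribute. For a cutoff rule, (8) follows from Kolmogorov's maximal inequality.

Suppose instead that $G_n\to\delta_0$. In either model, the density $f_i$ of $Z_i$ then satisfies $\max_i\|f_i-\phi\|_1\to0$. Bayes' formula gives $\mathbb P\{B_i=0\mid Z_i\}=\mathbb P\{B_i=0\}\phi(Z_i)/f_i(Z_i)$, and therefore

$$\mathbb E\big|\mathbb E[B_i\mid Z_i]-\mathbb EB_i\big|\le\|f_i-\phi\|_1 .$$

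Given the data and any randomization, $\mathcal R$ is fixed and the $B_i$ are independent. Hence $\sum_{i\in\mathcal R}(B_i-\mathbb E[B_i\mid Z_i])$ has second moment at most $m$. This proves (8).

Since $\pi$ is nonincreasing, $\sum_{i\in\mathcal R}\pi_i\le m\Pi(|\mathcal R|/m)$. Suppose that the asymptotic power exceeds $\mathcal P(\nu)$. By (8) and the continuity of $\Pi$, there is $t\in(T(\nu),1]$ such that $|\mathcal R|\ge tm$ with probability tending to one under (4). The same then holds in the second model. There, (8) and the concavity of $\Pi$ show that the false discovery proportion is at least

$$1-(1-\nu)\Pi(t)/t-o_P(1).$$

The constant exceeds $\alpha$ because $t>T(\nu)$. This contradicts FDR control. □

*Proof of part (b).* Choose $Q_n$ with $D(f_{G_n},f_{Q_n})\le r_n$ and $\liminf Q_n(\{0\})\ge\nu$. Apply Lemma 3 with $g_n=f_{Q_n}$ and $\nu_n=Q_n(\{0\})$. The second model is a mixture of Gaussian models, so a valid procedure controls its FDR. □

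*Proof of Proposition 1.* Let $\theta_n$ be the infimum of

$$f_{G_n}(z)/\phi(z)=\int e^{\mu z-\mu^2/2}\,dG_n(\mu)$$

over $|z|\le2\sqrt{\log m}$. Taking $z=0$ shows that $\theta_n\le1$. In the setting of Theorem 4, $G_n\{|\mu|\le1/\log m\}\to1$, so $\theta_n\to1$. For symmetric $G_n$ we have $\theta_n=\int e^{-\mu^2/2}dG_n$, which tends to one if $G_n\to\delta_0$.

Put $g_n=\max(f_{G_n},\theta_n\phi)/s_n$, where the normalizing constant satisfies $1\le s_n\le1+2m^{-2}$. Then $D(f_{G_n},g_n)\le\|f_{G_n}-g_n\|_1\le4m^{-2}$. Apply Lemma 3 with $\nu_n=\theta_n/s_n$, and recall that $\mathcal P(1)=0$. □

### 4.4 Proof of Theorem 4 (polynomially weak signals)

The statements about power in Theorems 4 and 5 follow from the bounds on $\mathsf N$ by Theorem 3, since $\ell^{14}/m$ and $1/(\ell m)$ are both $m^{-1+o(1)}$. For the upper bounds on $\mathsf N$ we use Fourier kernels, as in [10].

**Lemma 4.** *Let $\psi(\mu)=\int e^{i\xi\mu}d\sigma(\xi)$, where $\sigma$ is a complex measure on $[-A,A]$ with total variation $\|\sigma\|$. If $\psi\ge0$ and $\psi(0)=1$, then*

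$$\mathsf N(G,r)\le\int\psi\,dG+2\|\sigma\|e^{A^2/2}\sqrt r .$$

*Proof.* The function $h(z)=\int e^{i\xi z+\xi^2/2}d\sigma(\xi)$ satisfies $\mathbb E_\mu h(Z)=\psi(\mu)$ and $|h|\le\|\sigma\|e^{A^2/2}$. Hence $Q(\{0\})\le\int\psi\,dQ\le\int\psi\,dG+\|h\|_\infty\|f_Q-f_G\|_1$. □

**Upper bound.** Put $\epsilon=m^{-\beta}$, and let $P$ attain $\lambda_d$. The function

$$\psi(\mu)=P(\epsilon^{-1}\sin\mu)^2 \tag{9}$$

is a nonnegative trigonometric polynomial of degree at most $2d$, with $\psi(0)=1$ and coefficients $O(\epsilon^{-2d})$. By dominated convergence, $\int\psi\,dG_n\to\lambda_d$. The error term in Lemma 4 is at most $m^{2d\beta-1/2+o(1)}$, which tends to zero if $4d\beta<1$.

**Lower bound.** We may assume that $\lambda_d>0$. Then the support of $X$ has more than $d$ points, since otherwise a polynomial with $P(0)=1$ and degree at most $d$ would vanish on it. Fix $\lambda\in(0,\lambda_d)$, and define $L(P)=\mathbb E[P(X)]-\lambda P(0)$ for $\deg P\le2d+1$.

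We have $L(P^2)>0$ for every nonzero $P$ of degree at most $d$. This follows from the definition of $\lambda_d$ if $P(0)\ne0$, and from the size of the support if $P(0)=0$. So $\langle P,P_1\rangle=L(PP_1)$ is an inner product on these polynomials.

We now use the Gauss quadrature construction. Define a symmetric operator $A$ on this space by $\langle AP,P_1\rangle=L(xPP_1)$. Then $A^j1=x^j$ for $j\le d$, and hence $\langle A^j1,1\rangle=L(x^j)$ for $j\le2d+1$. The spectral measure $W$ of $A$ at the vector $1$ is therefore a finitely supported positive measure that represents $L$. Thus $Q=\lambda\delta_0+W$ is a probability distribution with the same first $2d+1$ moments as $X$.

Let $J=2d+2$. Let $Q_n$ be $Q$ scaled by $\epsilon$, which is supported in $[-1,1]$ for large $n$. Let $G_n'$ be the restriction of $G_n$ to $[-1,1]$. The moments of $G_n'$ and $Q_n$ of orders $0,\dots,J-1$ differ by at most $\epsilon^J\mathbb E[X^J]$, and their $J$th moments are $O(\epsilon^J)$. For $|\mu|\le1$, the function $\phi(z-\mu)$ and its first $J$ derivatives in $\mu$ are bounded by $K\phi(z)e^{2|z|}$. Taylor's formula gives

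$$|f_{G_n'}(z)-f_{Q_n}(z)|\le K\epsilon^J\phi(z)e^{2|z|}.$$

Since $f_{Q_n}\ge\lambda\phi$, (5) yields $D(f_{G_n'},f_{Q_n})\le K\epsilon^{2J}$. Also $D(f_{G_n},f_{G_n'})\le\mathbb P\{|\epsilon X|>1\}\le K\epsilon^{2J}$. Therefore

$$D(f_{G_n},f_{Q_n})\le Km^{-4(d+1)\beta},$$

which is eventually less than $r_n$ if $4(d+1)\beta>1$. Let $\lambda\uparrow\lambda_d$. □

### 4.5 Proof of Theorem 5 (signals of arbitrary shape)

For part (a), fix $c\in(0,a)$ and consider the entire function

$$\Psi(x)=\frac{1+\cos\big(c\sqrt{x^2-1}\big)}{1+\cosh c}.$$

On the real line, $0\le\Psi\le1$ and $\Psi(0)=1$, while $\Psi(x)\le\operatorname{sech}^2(c/2)$ for $|x|\ge1$.

The difference $\cos(c\sqrt{x^2-1})-\cos(cx)$ has exponential type at most $c$ and is $O(1/|x|)$ on the real line. By the Paley–Wiener theorem, it is the Fourier transform of a function in $L^2[-c,c]$. So $\Psi$ is the Fourier transform of a finite complex measure on $[-c,c]$. Lemma 4 with $\psi(\mu)=\Psi(\mu/\epsilon)$ gives

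$$\mathsf N(G_n,r_n)\le G_n\{|\mu|<\epsilon\}+\operatorname{sech}^2(c/2)+Km^{c^2/(2a^2)}\sqrt{r_n}.$$

The first and last terms tend to zero. Let $c\uparrow a$.

Part (b) is proved in Appendix A.2. The upper bound on the guaranteed power follows from it by letting $c\downarrow a$. □

## 5 Application to t-statistics

In gene expression studies such as the dosage experiment in [15], each hypothesis has its own unknown variance and only a few replicates. Suppose that we observe

$$t_i=Z_i/\sqrt{S_i/q},$$

where the $S_i\sim\chi^2_q$ are independent of each other and of everything else, and $q\ge1$ is fixed. Now $\mu_i$ is the noncentrality parameter. Run the test of Definition 2 on the $t_i$, computing the expectations in (1) under the noncentral t distribution.

**Theorem 6.** *This test is valid. In the setting of Theorem 4, suppose that $4d\beta<1<4(d+1)\beta$ and that $\mathcal P$ is continuous at $\lambda_d$. Then its asymptotic power is $\mathcal P(\lambda_d)$, which is optimal even among valid procedures that observe the $Z_i$.*

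*Proof.* The proofs of Theorem 1 and Lemma 1 apply unchanged, since the bin probabilities are positive at finite $\mu$ and continuous on $[-\infty,\infty]$. A procedure based on the $t_i$ is a randomized procedure based on the $Z_i$, so Theorem 4 gives the upper bound on power. For the lower bound, we construct a function of $t$ whose mean is close to (9).

*Step 1: functions whose means vanish to a given order.* Let $R=\sqrt{Z^2+S}$ and $Y=Z/R=t/\sqrt{q+t^2}$. When $\mu=0$, $Y$ is independent of $R$ and has density proportional to $(1-y^2)^\gamma$, where $\gamma=q/2-1>-1$. Consider the Gegenbauer polynomials

$$u_j(y)=(-1)^j(1-y^2)^{-\gamma}\frac{d^j}{dy^j}(1-y^2)^{\gamma+j}.$$

The likelihood ratio of $(Z,S)$ is $e^{\mu RY-\mu^2/2}$. Integrating by parts $j$ times in $y$ gives

$$\psi_j(\mu):=\mathbb E_\mu u_j(Y)=\mu^j\,\mathbb E_\mu\big[R^j(1-Y^2)^j\big].$$

The last expectation is positive and smooth in $\mu$. Let $J=2d+2$. The matrix $(\psi_j^{(i)}(0))_{0\le i,j<J}$ is then triangular and invertible. As $|\mu|\to\infty$, we have $\psi_J(\mu)\to u_J(1)=2^J(\gamma+1)\cdots(\gamma+J)>0$. So $\psi_J$ lies between two positive multiples of $\min(1,\mu^J)$.

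*Step 2: passing to bins.* As $n\to\infty$, each $u_j(Y)$ is a uniform limit of functions of $t$ that are constant on bins. For bounded $g$ we have $|\partial_\mu^i\mathbb E_\mu g|\le\|g\|_\infty\|\phi^{(i)}\|_1$. The means of the approximations therefore converge uniformly, together with their first $J$ derivatives.

It follows that the matrix in Step 1, computed for the approximations, has a bounded inverse for large $n$. Hence any polynomial of degree less than $J$ is the Taylor polynomial at zero of $\mathbb E_\mu g$, for some $g$ constant on bins, with $\|g\|_\infty$ at most $K$ times the largest absolute coefficient.

Use such a $g$, of size $o(1)$, to cancel the Taylor polynomial of the approximation to $u_J$. This gives a uniformly bounded $g_+$, constant on bins, with $\mathbb E_\mu g_+=\psi_J(\mu)+o(1)\min(1,\mu^J)$ uniformly in $\mu$. Thus

$$\kappa\min(1,\mu^J)\le\mathbb E_\mu g_+\le K\min(1,\mu^J).$$

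*Step 3: the comparison function.* The function $\psi$ in (9) and its first $J$ derivatives are $O(\epsilon^{-2d})$. Choose $g$ as in Step 2 to match its Taylor polynomial. Then $|\mathbb E_\mu g-\psi(\mu)|\le K\epsilon^{-2d}\min(1,\mu^J)$. For a large constant $K_1$, the function $h=g+K_1\epsilon^{-2d}g_+$ satisfies

$$\|h\|_\infty\le K\epsilon^{-2d},\qquad\psi(\mu)\le\mathbb E_\mu h\le\psi(\mu)+K\epsilon^{-2d}\mu^J .$$

In particular, $\mathbb E_\mu h\ge0$, $\mathbb E_0h=1$ and $\int\mathbb E_\mu h\,dG_n\to\lambda_d$.

Take $k$ and $\bar\pi$ as in the proof of Theorem 3(a), with $\nu=\lambda_d$, and take $Q$ from Lemma 1. Then

$$Q(\{0\})\le\sum_jh_jp_j(Q)\le1-\bar\pi+\bar\pi\lambda_d+o(1)+4\|h\|_\infty C_k^{-1/2}.$$

The last term tends to zero because $4d\beta<1$. This gives (7), and the proof ends as before. □

## 6 Conclusion

The power formula of Li and Barber describes the best possible performance in ordered testing, once the non-null mean of the accumulation function is replaced by the plausible null fraction. Signed accumulation functions attain this performance with finite-sample FDR control. For weak signals, nothing is gained by rejecting a set other than an initial segment.

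The results rely on independence and on an exact Gaussian or Student model. Proposition 1 shows that some assumption on the non-null distributions is necessary. We have not optimized the logarithmic factors in Definition 2, and they are too large for lists of practical length, where a fixed function such as (2) is preferable. It remains open to find the exact price of adaptation and the optimal power at the critical exponents $\beta=1/(4d)$.

## A Appendix: proofs

### A.1 Proof of Lemma 2 (binning and localization)

The idea is to keep $Q$ near the origin and replace it gradually by $G$ farther out. Put

$$b=\ell^{-6},\qquad v=1-b,\qquad\rho=n^{-2},\qquad\Delta=D(p(G),p(Q)).$$

Let $\phi_v$ be the $N(0,v)$ density, and let $g_G=G*\phi_v$ and $g_Q=Q*\phi_v$. Mass at $\pm\infty$ is ignored in all convolutions. Write $F=g_G+g_Q+\rho$ and $u=f_Q-f_G$. All constants below are absolute, and $n$ is large.

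*Step 1: a local bound.* Divide $[-\ell^4,\ell^4)$ into intervals of length $1/\ell$, each a union of bins. Fix one such interval $I$ and a point $y\in I$. Let $\Delta_I$ be the contribution of its bins to $\Delta$.

If $|x-x'|\le1/\ell$, then $\phi(x)\le K\phi_v(x')+\rho$. Indeed, $\phi(x)\le\rho$ when $|x|\ge2\sqrt\ell$, and otherwise $x'^2/v-x^2\le K$. Hence $f_G+f_Q\le KF(y)$ on $I$. Every bin $B\subset I$ therefore satisfies

$$\Big(\int_Bu\Big)^2\le2\Delta_I\int_B(f_G+f_Q)\le K\ell^{-4}\Delta_IF(y). \tag{10}$$

Fourier inversion gives $\|u^{(j)}\|_\infty\le\pi^{-1}\int|\xi|^je^{-\xi^2/2}d\xi\le\sqrt{j!}$. Let $P$ be the Taylor polynomial of $u$ at $y$ of degree $\ell$, so that $|u-P|\le\ell^{-\ell}$ on $I$. Write $\|P\|=\sup_I|P|$.

The Markov brothers' inequality bounds the derivative of a polynomial of degree at most $\ell$ on $I$ by $2\ell^2/|I|=2\ell^3$ times its supremum. So on a bin $B$ whose closure contains a maximizer of $|P|$, the polynomial has constant sign and absolute value at least $\|P\|/2$. Thus

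$$\|P\|\le2\ell^4\Big|\int_Bu\Big|+2\ell^{-\ell}. \tag{11}$$

Expanding the Fourier multiplier $e^{b\xi^2/2}$ gives

$$g_Q(y)-g_G(y)=\sum_{j\ge0}\frac{(-b/2)^j}{j!}u^{(2j)}(y).$$

For $2j\le\ell$, we have $|u^{(2j)}(y)|=|P^{(2j)}(y)|\le(4\ell^6)^j\|P\|$. For $2j>\ell$, the $j$th term is at most $b^j$ in absolute value. So the sum is at most $e^2\|P\|+\ell^{-\ell}$ in absolute value. By (10) and (11),

$$(g_Q(y)-g_G(y))^2\le K\ell^4\Delta_IF(y)+K\ell^{-2\ell}.$$

Treating the cases $g_G+g_Q\le\rho$ and $g_G+g_Q>\rho$ separately, we get

$$\big(\sqrt{g_Q}-\sqrt{g_G}\big)^2\le\frac{2(g_Q-g_G)^2}F+\rho\le K\ell^4\Delta_I+2\rho\quad\text{on }I .$$

Integrating and summing over the intervals gives

$$\int_{-\ell^4}^{\ell^4}\big(\sqrt{g_Q}-\sqrt{g_G}\big)^2\le K\ell^3\Delta+4\ell^4\rho . \tag{12}$$

*Step 2: localization.* Let $\chi(\mu)=e^{-b\mu^2/(2v)}$, with $\chi(\pm\infty)=0$. Completing the square gives

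$$\chi(\mu)\phi(z-\mu)=\sqrt v\,e^{-bz^2/2}\phi_v(vz-\mu).$$

Substituting $y=vz$ and using (12),

$$D(f_{\chi G},f_{\chi Q})=\frac1{\sqrt v}\int e^{-by^2/(2v^2)}\big(\sqrt{g_G}-\sqrt{g_Q}\big)^2dy\le K\big(\ell^3\Delta+\ell^4\rho+e^{-\ell^2/2}\big)\le\eta^2 .$$

Put $\widetilde Q=\chi Q+(1-\chi)G$. Adding the same nonnegative function to both arguments cannot increase $D$, so $D(f_G,f_{\widetilde Q})\le\eta^2$. Also $\widetilde Q(\{0\})=Q(\{0\})$.

The lemma is trivial if $\eta\ge1/2$. Otherwise, the total mass $w$ of $\widetilde Q$ satisfies $|\sqrt w-1|\le\eta$ by the reverse triangle inequality. The probability distribution $Q'=\widetilde Q/w$ has $D(f_{Q'},f_{\widetilde Q})=(\sqrt w-1)^2$, so $D(f_G,f_{Q'})\le4\eta^2$. Finally, $Q'(\{0\})\ge Q(\{0\})/(1+\eta)^2\ge Q(\{0\})-2\eta$. □

### A.2 Proof of Theorem 5(b) (least favorable effects)

The entire function $S(x)=\sqrt{x^2-1}\,\sin(c\sqrt{x^2-1})$ has $S(0)=-\sinh c$. Its zeros are simple and lie at $\pm x_j$, where $x_j=\sqrt{1+(j\pi/c)^2}$ for $j\ge0$. The residues of $1/(xS(x))$ are

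$$-\frac1{\sinh c}\ \text{ at }0,\qquad\frac1{2c}\ \text{ at }\pm1,\qquad\frac{(-1)^j}{cx_j^2}\ \text{ at }\pm x_j\quad(j\ge1).$$

By the identity $\sum_{j\in\mathbb Z}c^2/(c^2+j^2\pi^2)=c\coth c$, the positive residues sum to $\frac12\coth(c/2)$. The absolute values of the negative residues sum to

$$\frac1{\sinh c}+\frac12\tanh(c/2)=\frac12\coth(c/2).$$

Normalize the positive and negative residues to obtain probability distributions $G$ and $Q$ on the corresponding poles. Then $G$ is symmetric and supported on $\{|x|\ge1\}$, and

$$Q(\{0\})=\frac{2\tanh(c/2)}{\sinh c}=\operatorname{sech}^2(c/2).$$

Let $G_n$ and $Q_n$ be these distributions scaled by $\epsilon$, so that $G_n\to\delta_0$ weakly. It remains to show that $D(f_{G_n},f_{Q_n})\le r_n$ for large $n$.

The difference $f_{G_n}(z)-f_{Q_n}(z)$ equals $2\tanh(c/2)$ times the sum of the residues of $\phi(z-\epsilon x)/(xS(x))$. Integrate this function around the rectangle with sides $\operatorname{Re}x=\pm(N+\frac12)\pi/c$ and $\operatorname{Im}x=\pm y$, where $y=c/\epsilon^2$ and $N$ is a large integer.

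For $|x|\ge2$, one branch of $\sqrt{x^2-1}$ is within $1/|x|$ of $x$. Hence $|xS(x)|\ge\kappa|x|^2$ on the vertical sides, whose contribution vanishes as $N\to\infty$. On the horizontal sides $x=s\pm iy$,

$$|xS(x)|\ge\kappa(s^2+y^2)e^{cy},\qquad|\phi(z-\epsilon x)|=\phi(z-\epsilon s)e^{\epsilon^2y^2/2}.$$

For small $\epsilon$ it follows that

$$|f_{G_n}(z)-f_{Q_n}(z)|\le Ke^{-c^2/(2\epsilon^2)}\,\epsilon\int\frac{\phi(z-w)}{w^2+c^2/\epsilon^2}\,dw\le Ke^{-c^2/(2\epsilon^2)}\frac{\epsilon}{1+z^2}.$$

Consecutive positive atoms of $G_n$ are at most $2\pi\epsilon/c$ apart. So $[|z|+1,|z|+2]$ contains at least $\kappa/\epsilon$ atoms, each of mass at least $\kappa\epsilon^2/(1+z^2)$. By symmetry, $f_{G_n}(z)\ge\kappa\epsilon/(1+z^2)$ for all $z$. Therefore $|f_{G_n}-f_{Q_n}|\le Ke^{-c^2/(2\epsilon^2)}f_{G_n}$, and (5) gives

$$D(f_{G_n},f_{Q_n})\le Ke^{-c^2/\epsilon^2}=Km^{-c^2/a^2}.$$

Since $c>a$, this is eventually less than $r_n$. □
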